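# One Softmax Attention Head for In-Context Symbol Estimation: General Constellations and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can estimate a transmitted symbol in context from pilots sent over an unknown channel. Kunde et al. (2025) proved that, for constant-modulus constellations, one softmax attention head converges to the true posterior as the number $N$ of pilots tends to infinity. We remove the constant-modulus assumption and determine the rate of convergence.

With a quadratic token embedding, one head converges to the true posterior for every constellation of nonzero points, including QAM. Its limiting training loss has no suboptimal stationary point. Its excess cross-entropy is $\tilde O(1/N)$, which is optimal among all estimators up to logarithms.

With the original tokens, no choice of query and key matrices achieves this generality or this rate. Constant modulus is then necessary, and the best excess cross-entropy is $N^{-\beta+o(1)}$. The exponent $\beta\le(\sqrt5-1)/2$ is an explicit function of the constellation and the fading law.

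## 1 INTRODUCTION

In-context learning (ICL) lets a trained transformer solve a new task from the examples in its prompt, with its weights held fixed (Brown et al., 2020; Garg et al., 2022). A wireless receiver faces such a task in every coherence block. It sees the channel outputs for some known pilots and must infer the symbol behind a new output. Kunde et al. (2025) named this problem **in-context estimation (ICE)**. They proved that a single-layer softmax attention transformer (SAT) converges almost surely to the posterior of a receiver that knows the channel. They also proved that the limiting loss is convex and is minimized by their weights (their Theorems 3, 5 and 6).

These theorems give no rate, and they require all symbols to have the same energy, which excludes 16-QAM. Later theory has similar restrictions. Shen et al. (2025) obtain rates for Gaussian mixtures using linear attention, for class means of equal norm. Gabet et al. (2026) treat softmax attention on infinite prompts and assume equal norms in their in-context result. General concentration bounds for softmax attention give a polynomial rate with an exponent that is not claimed to be sharp (Boursier and Boyer, 2026). Appendix A discusses further work. We address the following question:

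> *For which constellations can one softmax attention head output the true posterior, and how fast does its error decay with the number of pilots?*

The difficulty with unequal energies is that the log-likelihood of a symbol contains its energy multiplied by the squared channel gain. That gain changes from prompt to prompt, so it cannot be stored in the weights. We give each symbol its own attention bandwidth, chosen so that smoothing multiplies all the likelihoods by the same unknown factor. The softmax normalization then removes this factor.

We prove the following.

- **General constellations at a near-optimal rate.** With quadratic tokens, one head converges to the true posterior for every constellation of nonzero points, and attains excess cross-entropy $O((\log N)^{2d+2}/N)$ with $d$ antennas (Theorem 2). Its limiting loss is convex after a change of coordinates (Theorem 3). The head of Kunde et al. is a special case of the construction.
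- **The exact exponent of the original model.** With the original tokens, convergence is possible only under constant modulus. The excess cross-entropy is then $N^{-\beta+o(1)}$, even when the query and key matrices are optimized for each $N$ (Theorem 5). For 8-PSK in Rayleigh fading at 10 dB, $\beta\approx0.19$.
- **The Bayes benchmark.** No estimator improves on order $1/N$. For smooth priors, one head followed by a quadratic softmax readout comes within $O(N^{-2})$ of the finite-prompt Bayes risk (Theorem 6).

## 2 PROBLEM FORMULATION: ICE WITH FINITE PROMPTS

**Notation.** Let $[S]=\{0,\dots,S-1\}$ and $L=\log N$. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, with $\langle a,b\rangle=\operatorname{Re}(a^Hb)$ and norm $|\cdot|$. Matrices act on $\mathbb R^{2d}$. The density of $\mathcal N(0,vI_{2d})$ is $\phi_v$, and $\phi=\phi_1$. The scalar Gaussian upper tail is $\bar\Phi$. Constants $c,C>0$ may change from line to line and do not depend on $N$ or on the weights.

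Fix $S\ge2$ distinct nonzero points $x_i\in\mathbb C$ with probabilities $\rho_i>0$. Kunde et al. consider a channel $\tilde h\in\mathbb C^d$ that is constant within a prompt, and noise $\mathcal{CN}(0,\tilde\Sigma_z)$. Multiplying the observations by $\sqrt2\,\tilde\Sigma_z^{-1/2}$ gives

$$y_n=x_{s_n}g+z_n,\qquad s_n\overset{\rm iid}\sim\rho,\qquad z_n\overset{\rm iid}\sim\mathcal N(0,I_{2d}).$$

This change of coordinates can be absorbed into the weights of every model below. The whitened channel $g$ is independent of the symbols and the noise. Its law $\Pi$ includes any averaging over latent contexts.

The prompt consists of the pilots $(y_n,s_n)_{n\in[N]}$ and a query $y=x_{s_q}g+z_q$ drawn in the same way. With $\mu_i=x_ig$, the true posterior is

$$p_i=\frac{f_i(y)}{f(y)},\qquad f_i(y)=\rho_i\phi(y-\mu_i),\qquad f=\sum_if_i .$$

As in Kunde et al., the value of a pilot is its one-hot label. A head with score $a$ therefore outputs

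$$\hat p_i=\frac{\sum_{n:s_n=i}e^{a(y,y_n,i)}}{\sum_ne^{a(y,y_n,s_n)}}.\tag{1}$$

**Linear tokens.** Kunde et al. use the tokens $(y_n,e_{s_n})$ and $(y,0)$. Arbitrary query and key matrices give exactly the scores

$$a(y,y',i)=\langle Ay,y'\rangle+\langle b_i,y\rangle.\tag{2}$$

Their optimal weight $W=\Sigma_z^{-1}$ corresponds to $(A,b)=(I,0)$.

**Quadratic tokens.** Let $m(y)$ list the monomials of degree at most two in $y$. We use the tokens $m(y_n)\otimes e_{s_n}$ and $m(y)\otimes e_S$, where the extra label $S$ marks the query. The one-hot label is still linear in the token. Query and key matrices can now realize every score

$$a(y,y',i)=\langle A_iy,y'\rangle-\tfrac12\langle y',B_iy'\rangle-\tfrac12\langle y,D_iy\rangle+\xi_i,\tag{3}$$

where $B_i$ and $D_i$ are symmetric.

If a symbol is missing from the pilots, (1) gives it probability zero. The unconditional finite-$N$ cross-entropy is thus infinite for all weights. We therefore condition on the event $\mathcal E$ that every symbol occurs among the pilots. We have $\mathbb P(\mathcal E^c)\le S(1-\rho_{\min})^N$, and $\mathbb P(\mathcal E)\ge c$ for $N\ge S$.

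**Definition (Excess cross-entropy).** The risk of an estimator $\hat p$ is

$$R_N=\mathbb E[-\log\hat p_{s_q}\mid\mathcal E]-\mathbb H[s_q\mid y,g]=\mathbb E[\mathrm{KL}(p\|\hat p)\mid\mathcal E].$$

Each result states which of the following conditions it uses.

**Assumption (T).** For some $\gamma\in[0,\infty)$, we have $\lim_{r\to\infty}-2r^{-2}\log\mathbb P(|g|>r)=1/\gamma$.

**Assumption (D).** On some ball, $\Pi$ dominates a positive multiple of Lebesgue measure.

Bounded channels satisfy (T) with $\gamma=0$. Both conditions hold for i.i.d. Rayleigh fading, and for its mixture with a line-of-sight channel in Scenario 1 of Kunde et al. In these two cases, with unit-energy symbols, $\gamma$ is the signal-to-noise ratio (SNR).

## 3 ICE WITH QUADRATIC TOKENS

For $\lambda>0$, put $\lambda_i=\lambda|x_i|^2$ and define

$$a^\lambda(y,y',i)=-\frac{\lambda_i}2|y-y'|^2+\frac12|y'|^2+d\log\lambda_i.\tag{4}$$

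This score has the form (3). If $|x_i|=1$ and $\lambda=1$, it equals $\langle y,y'\rangle-|y|^2/2$, which gives the head of Kunde et al. Multiplying the attention weights by $\phi(y)$ does not change (1), so we work with

$$K_i(y,y')=\phi(y)\,e^{a^\lambda(y,y',i)}=\phi_{1/\lambda_i}(y'-y)\frac{\phi(y)}{\phi(y')}.$$

**Lemma 1.** *For all $g,y,y'$ and $i$,*

$$K_i(y,y')\,\phi(y'-\mu_i)=e^{|g|^2/(2\lambda)}\,\phi(y-\mu_i)\,\phi_{1/\lambda_i}\!\left(y'-y-\mu_i/\lambda_i\right).$$

*Proof.* With $w=y'-y$, the left side is $\phi(y-\mu_i)\phi_{1/\lambda_i}(w)e^{\langle w,\mu_i\rangle}$. Completing the square gives

$$\phi_{1/\lambda_i}(w)e^{\langle w,\mu_i\rangle}=e^{|\mu_i|^2/(2\lambda_i)}\phi_{1/\lambda_i}(w-\mu_i/\lambda_i).$$

Finally, $|\mu_i|^2/\lambda_i=|g|^2/\lambda$ for every $i$. $\square$

The factor $e^{|g|^2/(2\lambda)}$ is the same for all symbols, so the bandwidth need not shrink to remove a bias. This leads to the first main result.

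**Theorem 2 (Expressivity and rate for general constellations).** *Consider the head with score (4).*

*(i) For every fixed $\lambda>0$, every channel $g$ and every query $y$, we have $\hat p\to p$ almost surely.*

*(ii) Let $\lambda=(1+\log N)/\min_i|x_i|^2$. For all $g$ and all $N\ge\max(S,3)$,*

$$\mathbb E[\mathrm{KL}(p\|\hat p)\mid\mathcal E,g]\le C\,e^{C|g|^2/\log N}\,\frac{(\log N)^{2d+2}}N,$$

*where $C$ depends only on $d$, $\rho$ and the constellation. Under (T), it follows that $R_N=O((\log N)^{2d+2}/N)$.*

*Proof.* Integrate Lemma 1 over $y'$ and apply the strong law of large numbers:

$$\frac1N\sum_{n:s_n=i}K_i(y,y_n)\to e^{|g|^2/(2\lambda)}f_i(y).$$

The common factor cancels in (1), which proves (i). Part (ii) is proved in Appendix B.2. $\square$

The weights use neither $\Pi$ nor $\rho$. The proof uses the channel model only through the identity $|\mu_i|=|x_i||g|$. It therefore covers all Gaussian mixtures with identity covariance whose means have norms in known positive ratios.

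We next consider training. Let $\Omega$ be the open set of parameters in (3) with $I+B_i\succ0$ for all $i$. Following Kunde et al., let $\mathcal L$ be the expected cross-entropy of the limit of (1) as $N\to\infty$.

**Theorem 3 (Convexity and global minimizers).** *Suppose $\mathbb E|g|^2<\infty$. There is a diffeomorphism from $\Omega$ onto an open convex set that makes $\mathcal L$ convex. Every stationary point of $\mathcal L$ in $\Omega$ is a global minimizer, and its limiting output equals $p$ almost surely. Every score $a^\lambda$ is such a point.*

*Proof.* Define

$$G_i=(I+B_i)^{-1},\quad \tilde A_i=G_iA_i,\quad \tilde D_i=D_i-A_i^TG_iA_i,\quad \tilde\xi_i=\xi_i+\tfrac12\log\det G_i .$$

These equations can be inverted smoothly in the order written. They define a diffeomorphism from $\Omega$ onto the convex set $\{G_i\succ0\text{ for all }i\}$.

By the strong law and a Gaussian integral, (1) converges to the softmax of

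$$F_i=\log\rho_i+\langle\tilde A_iy,\mu_i\rangle+\tfrac12\langle\mu_i,(G_i-I)\mu_i\rangle-\tfrac12\langle y,\tilde D_iy\rangle+\tilde\xi_i .$$

Each $F_i$ is affine in the new coordinates, with integrable coefficients. Hence $\mathcal L=\mathbb E[\log\sum_je^{F_j}-F_{s_q}]$ is differentiable and convex in them. A diffeomorphism preserves stationary points, so every stationary point is a global minimizer.

Finally, $\mathcal L=\mathbb H[s_q\mid y,g]+\mathbb E\,\mathrm{KL}(p\|\operatorname{softmax}F)$. The last term vanishes at $a^\lambda$ by Theorem 2(i), so it vanishes at every minimizer. $\square$

## 4 ICE WITH LINEAR TOKENS

We now show that the original tokens cannot match Theorem 2. Write $R_N(A,b)$ for the risk of the score (2). The next lemma, proved in Appendix B.3, places no bound on the weights.

**Lemma 4.** *Assume (D). If $R_N(A_N,b_N)\to0$ along a subsequence, then all $|x_i|$ are equal and $A_N\to I$ along that subsequence.*

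For a constellation on the unit circle, let $\Delta\in(0,\pi]$ be the smallest angle between two of its points. Define

$$\kappa=1-\frac{\gamma}{1+\gamma}\cos^2\frac\Delta2,\qquad \beta=\frac{\sqrt{1+4\kappa}-1}2 .\tag{5}$$

Thus $\beta(\beta+1)=\kappa$ and $0<\beta\le(\sqrt5-1)/2$.

**Theorem 5 (Exact exponent of the original SAT).**

*(i) If all $|x_i|=1$ and (T) holds, then $R_N(I,0)=N^{-\beta+o(1)}$.*

*(ii) If (D) also holds, then $\inf_{A,b}R_N(A,b)=N^{-\beta+o(1)}$.*

*(iii) If the $|x_i|$ are not all equal and (D) holds, then $\liminf_N\inf_{A,b}R_N(A,b)>0$.*

*Proof.* Appendix B.4 shows that $R_N(I,0)\le N^{-\beta+o(1)}$. Appendix B.5 shows that $R_N(A_N,b_N)\ge N^{-\beta-o(1)}$ whenever $A_N\to I$, for any $b_N$. Together these give (i).

For (ii), choose weights whose risk is within $1/N$ of the infimum. Their risk tends to zero by (i), so $A_N\to I$ by Lemma 4, and the lower bound applies. Part (iii) follows directly from Lemma 4. $\square$

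Informally, the exponent comes from a balance of two effects. For a query of norm $t$, the attention weights are log-normal, with normalized moment $e^{\beta(\beta+1)t^2/2}$ of order $1+\beta$. Queries of norm $t$ near a decision boundary have probability about $e^{-\kappa t^2/2}$. The two balance when $\beta(\beta+1)=\kappa$.

For Rayleigh fading, formula (5) gives the following values of $\beta$. The head of Theorem 2 has exponent $1$ in every case.

| SNR | BPSK | QPSK | 8-PSK | 16-PSK |
|---|---|---|---|---|
| 0 dB | 0.618 | 0.500 | 0.407 | 0.377 |
| 10 dB | 0.618 | 0.392 | 0.189 | 0.113 |
| 20 dB | 0.618 | 0.369 | 0.136 | 0.046 |

## 5 COMPARISON WITH THE BAYES ESTIMATOR

Let $R_N^*$ be the smallest risk over all estimators. It is attained by the posterior of $s_q$ given the prompt, which depends on $\Pi$.

We also consider a head followed by a nonlinear readout. On quadratic tokens, take the score $\log|x_{s_n}|^2$ and the value $y_n/x_{s_n}$. The head then outputs the least-squares estimate

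$$\hat g=\frac{\sum_n\bar x_{s_n}y_n}{\sum_n|x_{s_n}|^2}.$$

A softmax readout that is linear in the monomials $m(y,\hat g)$ can produce the classical plug-in receiver

$$\hat p_i\propto\rho_i\phi(y-x_i\hat g).\tag{6}$$

**Theorem 6 (Optimal rate).**

*(i) Under (D), $\liminf_N NR_N^*>0$.*

*(ii) If $\Pi$ has finite Fisher information and $\mathbb E|g|^4<\infty$, then (6) has risk $R_N^*+O(N^{-2})$.*

The proof is in Appendix B.6. Under (T) and (D), part (i) shows that Theorem 2 is optimal up to logarithms. When both parts apply, the readout attains $(1+O(1/N))R_N^*$ without knowing the prior.

## 6 CONCLUSION

The token embedding determines what one softmax head can estimate in context. With linear tokens, the head needs a constant-modulus constellation, and its error has the exponent $\beta\le(\sqrt5-1)/2$ given by (5). With quadratic tokens, it handles every constellation of nonzero points and attains the optimal exponent $1$.

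Like the theorems we extend, ours assume a channel that is constant within a prompt and a fixed noise covariance. Theorem 3 concerns the limiting loss, and we do not analyze gradient descent at finite $N$. We have not optimized the power of the logarithm in Theorem 2.

## A Additional Related Work

### A.1 Attention on long prompts

Bohbot et al. (2025) and Boursier and Boyer (2026) bound the distance from attention to its infinite-prompt limit. Yang (2026) studies sharp long-context rates for self-attention on Gaussian tokens. Sums of log-normal weights are classical in the random energy model (Derrida, 1981; Ben Arous et al., 2005), which Zavatone-Veth and Pehlevan (2024) connect to kernel smoothing.

We claim no priority for the slowdown caused by such weights under a single Gaussian law. Theorem 5 concerns the cross-entropy for a labelled mixture with a random channel. It identifies the effect of the constellation and the fading, and it holds after optimizing the weights.

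### A.2 Symbol detection and kernel methods

Fan et al. (2025) develop in-context detection with decision feedback. Caciularu (2026) points out that the energy term of QAM biases dot-product attention, and Gabet et al. (2026) identify the same obstruction for Gaussian mixtures.

The kernel $K_i$ is that of Hjort and Glad (1995), with the noise density as the parametric start. Our addition is the choice of symbol-dependent bandwidths that makes its bias cancel exactly in the posterior. Scaling attention scores by $\log N$ appears in Chiang and Cholak (2022). After the change of coordinates, Theorem 3 uses the log-sum-exp argument of Kunde et al. The predictive-density identity in Appendix B.6 follows George et al. (2006).

## B Proofs

### B.1 Basic inequalities

Let $\psi(u)=u-1-\log u$, so that $0\le\psi(u)\le(u-1)^2/u$. If $\hat p_i\propto p_iM_i$ with all $M_i>0$, then

$$\mathrm{KL}(p\|\hat p)=\log\sum_jp_jM_j-\sum_jp_j\log M_j\le\sum_jp_j\psi(M_j).\tag{7}$$

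The $M_j$ may be rescaled by a common factor before (7) is applied.

For $i\ne j$, let $\eta=\log(\hat p_i/\hat p_j)-\log(p_i/p_j)$. Then

$$\mathrm{KL}(p\|\hat p)\ge\tfrac12\min(p_i,p_j)\left(|\eta|-1+e^{-|\eta|}\right).\tag{8}$$

To see this, put $\Lambda(u)=\log(1+e^u)$ and $u_0=\log(p_i/p_j)$. The chain rule bounds the left side below by

$$(p_i+p_j)\left[\Lambda(u_0+\eta)-\Lambda(u_0)-\eta\Lambda'(u_0)\right].$$

Since $|\Lambda'''|\le\Lambda''$, we have $\Lambda''(u_0+u)\ge e^{-|u|}p_ip_j/(p_i+p_j)^2$. Integrating twice gives (8).

For $z\sim\mathcal N(0,I_{2d})$, the bound $\mathbf 1\{|z|^2>8L\}\le N^{-2}e^{|z|^2/4}$ gives

$$\mathbb E\left[(1+|z|^2)\mathbf 1\{|z|^2>8L\}\right]\le CN^{-2}.\tag{9}$$

We also use the inequality of von Bahr and Esseen (1965). For independent centered $X_n$ and $1\le\alpha\le2$,

$$\mathbb E\Big|\sum_nX_n\Big|^\alpha\le2\sum_n\mathbb E|X_n|^\alpha.\tag{10}$$

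### B.2 Proof of Theorem 2(ii)

Fix $g$. The constants in this proof do not depend on it. Note that $L\ge1$ and $1+L\le\lambda_i\le CL$. Set

$$M_i=\frac{\sum_{n:s_n=i}K_i(y,y_n)}{Ne^{|g|^2/(2\lambda)}f_i(y)}.$$

Then $\hat p_i\propto p_iM_i$, and $\mathbb E[M_i\mid y]=1$ by Lemma 1. By (7),

$$\mathbb E[\mathrm{KL}\cdot\mathbf 1_{\mathcal E}]\le\sum_i\int f_i(y)\,\mathbb E[\psi(M_i)\mathbf 1_{\mathcal E}\mid y]\,dy.\tag{11}$$

Fix $i$, write $y=\mu_i+z$, and put $\Gamma=e^{|\mu_i|^2/L}$.

*A lower bound on $M_i$.* On $\mathcal E$, let $z'$ be the noise of the first pilot with label $i$. Given the labels and $y$, it is standard Gaussian. Keeping only this pilot and using Lemma 1,

$$M_i\ge\frac{\phi_{1/\lambda_i}(z'-z-\mu_i/\lambda_i)}{N\rho_i\,\phi(z')}\ge\frac1N\exp\left(-\frac{\lambda_i}2|z'-z-\mu_i/\lambda_i|^2\right).$$

Therefore

$$-\log M_i\le CL\Gamma\,(1+|z|^2+|z'|^2).\tag{12}$$

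*Queries with $|z|^2\le8L$.* Maximizing a quadratic in $y'$ gives

$$\sup_{y'}K_i(y,y')=\Big(\frac{\lambda_i}{2\pi}\Big)^d\exp\frac{|y|^2}{2(\lambda_i-1)}\le CL^d\Gamma,$$

because $|y|^2\le2|\mu_i|^2+16L$. Thus $M_i$ has mean one and is a sum of independent variables in $[0,\nu]$, where

$$\nu=\frac{CL^d\Gamma}{Nf_i(y)}.$$

It follows that $\operatorname{Var}(M_i\mid y)\le\nu$ and $\mathbb P(M_i<1/2\mid y)\le4\nu$.

On $\{M_i\ge1/2\}$, use $\psi(M_i)\le2(M_i-1)^2$. On $\{M_i<1/2\}$, use $\psi(M_i)\le-\log M_i$ and (12). Splitting the latter event according to whether $|z'|^2\le8L$, and applying (9), we obtain

$$\mathbb E[\psi(M_i)\mathbf 1_{\mathcal E}\mid y]\le CL^2\Gamma(\nu+N^{-2}).$$

These queries form a ball of volume $CL^d$. They therefore contribute at most $C\Gamma^2L^{2d+2}/N$ to (11).

*Queries with $|z|^2>8L$.* Since $\psi(u)\le u+\max(0,-\log u)$, inequality (12) gives

$$\mathbb E[\psi(M_i)\mathbf 1_{\mathcal E}\mid y]\le CL\Gamma(1+|z|^2).$$

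By (9), these queries contribute at most $CL\Gamma N^{-2}$.

Summing over $i$ and dividing by $\mathbb P(\mathcal E)\ge c$ proves the bound for fixed $g$. Under (T), $\mathbb Ee^{C|g|^2/L}$ is bounded for large $N$, which gives the bound on $R_N$. $\square$

### B.3 Proof of Lemma 4

In B.3–B.5 the score is (2), and we write

$$t=|Ay|,\qquad\langle Ay,z_n\rangle=tw_n,\qquad M_i=\frac1{N\rho_i}\sum_{n:s_n=i}e^{tw_n-t^2/2}.$$

Given $(y,g)$ with $t>0$, the $w_n$ are i.i.d. $\mathcal N(0,1)$ and independent of the labels. For $i\ne j$, put $\delta=(|x_i|^2-|x_j|^2)/2$. On $\mathcal E$, the quantity $\eta$ in (8) is

$$\eta=\langle(A-I)y,(x_i-x_j)g\rangle+\delta|g|^2+\langle b_i-b_j,y\rangle+\log\frac{M_i}{M_j}.\tag{13}$$

The last two terms are functions of $y$ and $(s_n,z_n)_{n\in[N]}$ alone.

Work along the given subsequence. The variable $\min(p_i,p_j)$ is positive and its law does not depend on $N$. Also $\mathbb P(\mathcal E)\to1$. Hence (8) implies that $\eta\to0$ in probability.

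Let $g'$ be a conditionally independent copy of $g$ given $y$, with $(y,g,g')$ independent of $(s_n,z_n)_{n\in[N]}$. Replacing $g$ by $g'$ in (13) does not change its law. Subtracting the two expressions gives

$$\langle(A_N-I)y,(x_i-x_j)(g-g')\rangle+\delta(|g|^2-|g'|^2)\to0\quad\text{in probability.}$$

Suppose that the pair $(A_N-I,\delta)$ does not tend to zero. Pass to a subsequence on which its norm is bounded below and the normalized pair converges to some $(A',\delta')\neq0$. Then

$$\langle A'y,(x_i-x_j)(g-g')\rangle+\delta'(|g|^2-|g'|^2)=0\quad\text{almost surely.}$$

The law of $(y,g,g')$ has a positive density with respect to $\mathrm{Leb}\otimes\Pi\otimes\Pi$. By (D), this polynomial vanishes on a set of positive Lebesgue measure, and hence identically. Setting $y=0$ gives $\delta'=0$, and then $A'=0$ because $x_i\ne x_j$. This is a contradiction. Thus $A_N\to I$, and $\delta=0$ for every pair $i\ne j$. $\square$

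### B.4 Upper bound in Theorem 5

Here $(A,b)=(I,0)$, so $t=|y|$ and $\hat p_i\propto p_iM_i$. Put $r=|g|$, $k=\cos(\Delta/2)$ and $t_0=\sqrt{2L}$. Fix $\gamma'>\gamma$, and define $\kappa',\beta'$ by (5) with $\gamma'$ in place of $\gamma$. By (T), $\mathbb E[(1+r^2)e^{r^2/(2\gamma')}]<\infty$.

*Step 1: the density of ambiguous queries.* Let $*$ and $j$ index the largest and second largest values of $\langle y,\mu_i\rangle$, and let $\ell\ge0$ be the difference of these values. Then $f(y)\le\phi(y-\mu_*)$, and $p_i\le Ce^{-\ell}$ for $i\ne*$. Since $|\mu_*+\mu_j|\le2kr$,

$$|y-\mu_*|^2+\ell=t^2+r^2-\langle y,\mu_*+\mu_j\rangle\ge t^2+r^2-2ktr\ge\kappa't^2-r^2/\gamma'.$$

Consequently, for $0<\theta\le1/2$,

$$f(y)e^{-\theta\ell}\le e^{-\theta(|y-\mu_*|^2+\ell)}\le e^{r^2/(2\gamma')}e^{-\theta\kappa't^2}.\tag{14}$$

*Step 2: a good event.* Let $\tau=\min(t,t_0)$. Let $\mathcal G\subset\mathcal E$ be the event that, for each $i$, at least $\frac12N\rho_i\bar\Phi(\tau-1)$ pilots have $s_n=i$ and $w_n\ge\tau-1$. For $u\ge0$,

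$$\bar\Phi(u-1)\ge c\,e^{-(u-1)^2/2}/(1+u).\tag{15}$$

Thus $N\bar\Phi(\tau-1)\ge ce^{t_0}/(1+t_0)$, which grows faster than $L$. The binomial Chernoff bound gives $\mathbb P(\mathcal G^c\mid y,g)\le N^{-4}$ for large $N$, uniformly in $(y,g)$.

On $\mathcal E$, the equality in (7) gives

$$\mathrm{KL}\le\max_{i,j}\log\frac{M_i}{M_j}\le U:=\log\frac N{\rho_{\min}}+2t\max_n|w_n|.$$

Moreover, $\mathbb E[U^2\mid y,g]^{1/2}\le CL(1+t)$. By Cauchy–Schwarz, $\mathcal E\setminus\mathcal G$ contributes at most $CLN^{-2}$ to the risk.

*Step 3: queries with $t\le t_0$.* On $\mathcal G$, inequality (15) gives, for every $i$,

$$M_i\ge\tfrac12\bar\Phi(t-1)e^{t(t-1)-t^2/2}\ge c/(1+t).$$

Let $\alpha=1+\beta'\in(1,2)$. Then, on $\mathcal G$,

$$\psi\Big(\frac{M_i}{M_*}\Big)\le\frac{(M_i-M_*)^2}{M_iM_*}\le\frac{|M_i-M_*|^\alpha}{\min(M_i,M_*)^\alpha}\le CL|M_i-M_*|^\alpha.$$

Given $(y,g)$, the difference $M_i-M_*$ is an average of i.i.d. centered variables. Since $\alpha(\alpha-1)=\kappa'$, we have $\mathbb Ee^{\alpha(tw_n-t^2/2)}=e^{\kappa't^2/2}$. Apply (7) to the ratios $M_i/M_*$, for which the term $i=*$ vanishes. Together with (10), this gives

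$$\mathbb E[\mathrm{KL}\cdot\mathbf 1_{\mathcal G}\mid y,g]\le CLN^{-\beta'}e^{-\ell}e^{\kappa't^2/2}.$$

Multiply by $f(y)$, apply (14) with $\theta=1/2$, and integrate over $|y|\le t_0$ and over $g$. The contribution is at most $CL^{d+1}N^{-\beta'}$.

*Step 4: queries with $t>t_0$.* Take $\theta=L/t^2<1/2$. For nonnegative $u_i$, we have $\log(1+\sum_iu_i)\le\theta^{-1}\sum_iu_i^\theta$. The equality in (7) therefore gives

$$\mathrm{KL}\le\theta^{-1}\sum_{i\ne*}\Big(\frac{p_iM_i}{M_*}\Big)^\theta+Ce^{-\ell}U.$$

Let $Z_i=\sum_{n:s_n=i}e^{tw_n}$. We have $Z_i\le(\sum_ne^{t_0w_n})^{t/t_0}$ and $\theta t/t_0\le1$. By Jensen's inequality,

$$\mathbb E[Z_i^\theta\mid y,g]\le(Ne^{t_0^2/2})^{\theta t/t_0}=e^{\theta tt_0}.$$

On $\mathcal G$, we have $Z_*\ge e^{t(t_0-1)}$. Since $\theta t\le t_0$, it follows that

$$\mathbb E[\mathrm{KL}\cdot\mathbf 1_{\mathcal G}\mid y,g]\le Ct^2e^{t_0}e^{-\theta\ell}.$$

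The queries within distance $\sqrt{8L}$ of some $\mu_i$ occupy volume at most $CL^d$ and satisfy $t^2\le CL(1+r^2)$. By (14), they contribute at most $CL^{d+1}e^{t_0}N^{-\kappa'}$. All other queries have $|z_q|^2>8L$, and by (9) they contribute at most $Ce^{t_0}N^{-2}$.

Since $e^{t_0}=N^{o(1)}$ and $\kappa'>\beta'$, Steps 2–4 give $R_N(I,0)\le CL^{d+1}N^{-\beta'}$ for large $N$. Letting $\gamma'\downarrow\gamma$ completes the proof. $\square$

### B.5 Lower bound in Theorem 5

Let $A_N\to I$ and let $b_N$ be arbitrary. Choose $i,j$ at angle $\Delta$, and put

$$k=\cos(\Delta/2),\qquad u=\frac1{1+2\beta}\in(0,1),\qquad T=\sqrt{2uL},\qquad\mathcal B=\{T-1\le|y|\le T+1\}.$$

*Step 1: ambiguous queries are frequent enough.* We show that

$$\mathbb E[\min(p_i,p_j)\mathbf 1_{\mathcal B}]\ge N^{-\kappa u-o(1)}.\tag{16}$$

Let $r_0=kT\gamma/(1+\gamma)$ and fix $\varepsilon\in(0,1)$. By (T),

$$\mathbb P(r_0\le|g|\le r_0+\varepsilon T)\ge e^{-r_0^2/(2\gamma)-o(L)}.$$

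If $r_0=0$, this probability tends to one, and we read $r_0^2/\gamma$ as zero.

Choose $\omega\in\mathbb C$ with $|\omega|=1$ and $\operatorname{Re}(\bar\omega x_i)=\operatorname{Re}(\bar\omega x_j)=k$. Write a channel in the event above as $g=re$ with $|e|=1$. The point $T\omega e$ has squared distance $T^2+r^2-2kTr$ from both $\mu_i$ and $\mu_j$. The unit ball around this point lies in $\mathcal B$. On that ball, for large $N$,

$$f\cdot\min(p_i,p_j)=\min(f_i,f_j)\ge\exp\left(-\tfrac12(T^2+r_0^2-2kTr_0)-C\varepsilon L\right).$$

Now $T^2+r_0^2-2kTr_0+r_0^2/\gamma=\kappa T^2=2\kappa uL$. Integrating over the ball and over $g$, and then letting $\varepsilon\downarrow0$, proves (16).

*Step 2: the output fluctuates on these queries.* Fix $(y,g)$ with $y\in\mathcal B$. Then $t^2=|A_Ny|^2=(2u+o(1))L$. This estimate and those below are uniform in $(y,g)$. Define

$$\mathcal E_1=\mathcal E\cap\{M_i/M_j\le4\},\qquad\mathcal E_2=\mathcal E\cap\{M_i/M_j\ge50\}.$$

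For fixed $1<\alpha<\min(2,1/u)$, inequality (10) gives

$$\mathbb E|M_i-1|^\alpha\le N^{-(\alpha-1)(1-\alpha u)+o(1)}\to0.$$

The same holds for $M_j$, so $\mathbb P(\mathcal E_1\mid y,g)\to1$.

For $\mathcal E_2$, condition on labels for which the count of each symbol $l$ lies in $[N\rho_l/2,\,3N\rho_l/2]$. Such labels have probability tending to one. Given them, $M_i$ and $M_j$ are independent, and $\mathbb P(M_j\le2)\ge1/4$ by Markov's inequality.

We have $M_i\ge100$ as soon as one pilot with label $i$ satisfies $tw_n-t^2/2\ge\log(100N)$. Each does so independently with probability

$$\bar\Phi\left(\frac{\log(100N)+t^2/2}t\right)=N^{-(1+u)^2/(4u)+o(1)}.$$

There are at least $N\rho_i/2$ such pilots. Hence $\mathbb P(\mathcal E_2\mid y,g)\ge N^{-(1-u)^2/(4u)-o(1)}$.

By (13), $\eta$ is the sum of $\log(M_i/M_j)$ and a number determined by $(y,g)$. Since $\log50-\log4>2$, either $\eta\le-1$ throughout $\mathcal E_1$ or $\eta\ge1$ throughout $\mathcal E_2$. Combining this with (8) and (16) gives

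$$R_N(A_N,b_N)\ge N^{-\kappa u-(1-u)^2/(4u)-o(1)}.$$

Finally, $1-u=2\beta u$, so

$$\kappa u+\frac{(1-u)^2}{4u}=(\beta+2\beta^2)u=\beta.\qquad\square$$

### B.6 Proof of Theorem 6

We fix the pilot labels. All bounds below are uniform in them.

*Part (i).* Fix a unit vector $v$ and put $g'=g+v/\sqrt N$. Under $g$ and $g'$, the pilot observations are Gaussian with identity covariance, and their means are at distance at most $\max_i|x_i|$. The minimum of the two densities therefore has integral at least $c$.

By Pinsker's inequality and the triangle inequality, the risks of any estimator at $g$ and $g'$ sum to at least

$$c\int\|p(y,g)-p(y,g')\|_1^2\,\min\{f(y\mid g),f(y\mid g')\}\,dy.$$

Integrate over $g$ in the ball $\mathcal O$ with the same center as the ball in (D) and half its radius. Fatou's lemma gives

$$\liminf_NNR_N^*\ge c\int_{\mathcal O}\int\|\partial_vp(y,g)\|_1^2\,f(y\mid g)\,dy\,dg,$$

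where $\partial_v$ is the derivative in $g$ along $v$. The right side is positive, because

$$\partial_v\log(p_i/p_j)=\langle y,(x_i-x_j)v\rangle-(|x_i|^2-|x_j|^2)\langle g,v\rangle$$

is nonzero for almost every $y$ when $i\ne j$.

*Part (ii).* Let $V=\sum_n|x_{s_n}|^2\ge cN$. The statistic $\hat g$ is sufficient for $g$ and has conditional law $\mathcal N(g,I/V)$. Put

$$V_i=V+|x_i|^2,\qquad\hat g_i=\frac{V\hat g+\bar x_iy}{V_i},\qquad Q(i,y)=\rho_i\,\phi_{V_i/V}(y-x_i\hat g).$$

Completing the square gives

$$\rho_i\,\phi_{1/V}(\hat g-g)\,\phi(y-x_ig)=Q(i,y)\,\phi_{1/V_i}(\hat g_i-g).$$

Write $\Pi_v=\Pi*\phi_v$, and let $P(i,y)$ be the density of $(s_q,y)$ given the pilots. Integrating the last identity against $\Pi$ gives

$$\frac{P(i,y)}{Q(i,y)}=\frac{\Pi_{1/V_i}(\hat g_i)}{\Pi_{1/V}(\hat g)}.$$

The variable $\hat g$ has density $\Pi_{1/V}$. Given $s_q=i$, the variable $\hat g_i$ has density $\Pi_{1/V_i}$.

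Let $h$ denote differential entropy and $J$ the trace of the Fisher information. De Bruijn's identity and the decrease of $J$ under convolution give $\frac d{dv}h(\Pi_v)=\frac12J(\Pi_v)\le\frac12J(\Pi)$. Therefore

$$\mathbb E\,\mathrm{KL}(P\|Q)=\sum_i\rho_i\left[h(\Pi_{1/V})-h(\Pi_{1/V_i})\right]\le\frac{J(\Pi)\max_i|x_i|^2}{2V^2}\le\frac C{N^2}.$$

Let $p^B=P(\cdot\mid y)$, which is the Bayes estimator, and let $q=Q(\cdot\mid y)$. The chain rule gives $\mathbb E\,\mathrm{KL}(p^B\|q)\le C/N^2$.

The estimator (6) satisfies $\hat p_i\propto q_ie^{\delta_i}$, where

$$\delta_i=\log\frac{\phi(y-x_i\hat g)}{\phi_{V_i/V}(y-x_i\hat g)},\qquad\|\delta\|_\infty\le\frac{C(1+|y|^2+|\hat g|^2)}N.$$

Hoeffding's lemma and then Pinsker's inequality give

$$\begin{aligned}\mathrm{KL}(p^B\|\hat p)&=\mathrm{KL}(p^B\|q)+\log\sum_iq_ie^{\delta_i}-\sum_ip^B_i\delta_i\\&\le\mathrm{KL}(p^B\|q)+\tfrac12\|\delta\|_\infty^2+\|p^B-q\|_1\|\delta\|_\infty\\&\le2\,\mathrm{KL}(p^B\|q)+\|\delta\|_\infty^2.\end{aligned}$$

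The left side has expectation $R_N-R_N^*$. Since $\mathbb E|g|^4<\infty$, the right side has expectation $O(N^{-2})$. $\square$
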